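# One Price Change Can Unsettle a Network of Reusable Resources for a Time Quadratic in Its Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a network of reusable resources takes to reach its new steady state after one price change, when the customers already inside keep the products they bought. The network is acyclic with $L$ layers. Under either price it is a Jackson network with mean service times at most one and utilizations at most a fixed $\rho<1$. Under first-come first-served (FCFS) service, we prove that the $\varepsilon$-mixing time is $O(L^2+L\log(\Lambda/\varepsilon))$, where $\Lambda$ is the total service capacity. The quadratic term is necessary at every positive utilization level: we construct single-server networks, with price-independent service rates and $\Lambda$ polynomial in $L$, that stay far from steady state for time $\Omega(L^2)$. In these examples the service rates of different stations differ by polynomial factors. Giving preemptive priority to either the old or the new customers reduces the mixing time to $O(L\log(\Lambda/\varepsilon))$.

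## 1 Introduction

In many service systems a product is a sequence of resources that a customer occupies one after another. A cloud job, for example, may use a database, then a compute pool, then an application server. Prices determine both the volume of demand and the routes it takes. A firm that experiments with prices therefore needs to know how long the effects of the previous price last.

Jia, Shi and Shen (2022) model such a system as a layered Jackson network whose routing matrix depends on the price. After a price change it holds two cohorts. Old customers complete the routes they purchased, new customers follow the new routing matrix, and both wait in the same queues. We ask: *how long can the interaction of the two cohorts keep the network out of steady state?*

A nearly linear answer looks plausible. Under either price a customer crosses the network in mean time $O(L)$. No old customer arrives after the change, new demand is constant, and the servers may be idle 99% of the time in both steady states. Nevertheless, the worst case is quadratic.

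### 1.1 Main Results and Contributions

Throughout, the network is acyclic, each price induces Poisson demand and Markovian routing, service times are exponential with mean at most one, and utilizations are at most $\rho<1$.

**(a) A quadratic lower bound.** For every $\rho>0$ there are FCFS networks of polynomial total capacity whose mixing time is $\Omega(L^2)$ (Theorem 1). The construction uses stations of very different speeds, and products that are turned off under one of the two prices. One new product, with steady-state delivery time $O(L)$, is with high probability not delivered to anyone for time $\Omega(L^2)$.

**(b) A matching upper bound.** Every FCFS network mixes in time $O(L^2+L\log(\Lambda/\varepsilon))$ (Theorem 2). Server pools may have any size, and service rates may depend on the price. For fixed accuracy and polynomial capacity, the worst case is thus $\Theta(L^2)$.

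**(c) A remedy.** If either cohort has preemptive priority throughout the network, the mixing time is $O(L\log(\Lambda/\varepsilon))$ (Theorem 3).

### 1.2 Literature Review

**Pricing with reusable resources.** The closest work is Jia, Shi and Shen (2022), which builds on their single-resource analysis (Jia, Shi and Shen 2024). Their Proposition 4 states that a network of $I$ stations reaches its new steady state within time $2L(\log T)^2$ with probability at least $1-4I/T^2$. It carries a further hypothesis, their Assumption 5, which is used to invoke a single-station estimate and which we do not impose.

For polynomial $I$ and $T$, that time is $O(L\log^2L)$. Theorem 1 shows that no such bound follows from layering, Markovian routing and light load, even with price-independent service rates. The layer-by-layer argument treats a station whose predecessors have settled as being on its way from the old steady state to the new one. Our examples show that a station can become far more congested in between than it is under either price. This concerns the dependence on depth and does not conflict with $\sqrt T$ regret for a fixed network.

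**Convergence of queueing networks.** Dieker and Warren (2010) and Lorek and Szekli (2015) study exponential convergence rates of Jackson networks. Blanchet and Chen (2020) and Banerjee and Budhiraja (2020) give dimension-dependent bounds for reflected Brownian motion. These models have a single routing matrix. We borrow from Blanchet and Chen the device of giving the initial customers lowest priority. Bramson (1996) proves convergence of fluid models of FCFS networks with class-independent mean service times. Burchard, Liebeherr and Ciucu (2011) obtain delays of order $L\log L$ by a different mechanism, dependence between service times.

**Adversarial queueing.** The use of one burst to hold back other traffic comes from adversarial queueing (Andrews et al. 2001; Andrews and Zhang 2004; Bhattacharjee, Goel and Lotker 2005). There an adversary keeps changing the injected traffic. Here demand changes once, each cohort has Markovian routing, and the network must regenerate and time its own bursts. Our upper bounds adapt oldest-first scheduling on acyclic graphs (Adler and Rosén 2005), delay sequences (Leighton et al. 1994), and multiprocessor busy windows (Baker 2003).

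## 2 Problem Formulation

Station $i$ has $c_i$ servers and an unlimited waiting room. A product is a route through the stations. A price $x$ induces Poisson demand for each product and independent exponential service times with rates $\mu_i(x)$. Let $\lambda_i(x)$ be the demand rate at station $i$.

**Assumption 1 (Layers).** The stations are partitioned into $L$ nonempty layers, and the layer index increases strictly along each route.

**Assumption 2 (Markovian routing).** Under each price $x$, a customer's route is a Markov chain with routing matrix $P(x)$.

**Assumption 3 (Load).** For each price and station, $\mu_i(x)\ge1$ and $\lambda_i(x)\le\rho\,c_i\mu_i(x)$, where $0<\rho<1$.

The steady state $\pi_x$ is the product of the stationary laws of the corresponding $M/M/c_i$ queues (Kelly 1979, Chapter 2).

At time $0$ the network is in the steady state of a price $x^{\rm o}$, and the price changes to $x^{\rm n}$. The customers then present are *old*, and they keep their routes and service rates. Later customers are *new*. Let $Y(t)$ be the vector of customer counts, and define

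$$d(t)=\|\mathrm{Law}(Y(t))-\pi_{x^{\rm n}}\|_{\rm TV},\qquad t_{\rm mix}(\varepsilon)=\inf\{t: d(t')\le\varepsilon\text{ for all }t'\ge t\}.$$

For $0<\varepsilon\le1/4$, put

$$\Lambda=\sum_i c_i\max\{\mu_i(x^{\rm o}),\mu_i(x^{\rm n})\},\qquad \ell=\log(\Lambda/\varepsilon).$$

Then $\ell\ge\max\{1,\log L\}$. The letter $C$ denotes constants depending only on $\rho$. We write $a=b\pm e$ for $|a-b|\le e$.

## 3 A Quadratic Lower Bound

**Theorem 1.** *For every $\rho\in(0,1)$ and all large $L$, there are a network with at most $L$ layers and two prices satisfying Assumptions 1–3 with the following properties. Every station has one server, service rates do not depend on the price, and $\Lambda\le L^C$. Under FCFS,*

$$\inf_{L\le t\le L^2/C}d(t)\longrightarrow1\qquad\text{as }L\to\infty .$$

The construction has two kinds of stations. At a *gate*, a short pulse of old customers blocks a stream of new ones for a time of order $L$, and is spread out in doing so. At a *store*, a backlog of new customers delays the pulse and compresses it again. The stores are filled by new customers who were held at earlier gates. This feedback can be sustained through order $L$ gates. Appendix B illustrates one step.

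### 3.1 The Network

We may assume $\rho\le1/4$. Fix $g>0$ sufficiently small in terms of $\rho$, and let $n=\lfloor L/5\rfloor$. Define

$$k_0=\lceil g^{-3/2}\rceil,\qquad k_{r+1}=\lceil(1+g)k_r\rceil .$$

Let $R$ be the first index with $k_R\ge n$, and put $K=k_R$. Then $K\le2n$ and $R=O(\log n)$. An index $j$ is in *stage* $r$ if $k_r\le j<k_{r+1}$. For $r\ge1$ and $j$ in stage $r$, set

$$\kappa_r=k_{r-1}+1.5,\qquad f_j=1-\kappa_r/j\in[g/2,\,3g],\qquad \nu_r=n^{10}g^{-2(R+1-r)} .$$

Also set

$$m=\frac{1.5}{\rho},\quad \delta=\frac{\rho}{400(k_1+1)},\quad x_0=\frac n{1-\rho},\quad M=\delta(x_0-n),\quad h=400\,\delta M .$$

Both $M$ and $h$ are of order $n$, and $h<n/10$.

A *stream* is a Poisson source of one cohort, split along its routes by independent coin flips. Its *load* at a station is its steady-state rate there divided by the service rate. A *delay line of length $n'$*, for a stream of rate $\nu$, consists of $\lceil\nu^2n^5\rceil$ parallel tandems of $n'$ unit-rate stations. Each customer chooses one tandem uniformly.

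**Gates and stores.** For $k_1\le j\le K$ in stage $r$, there is a store $S_j$ with service rate $\nu_r/f_j$ and a gate $G_j$ with service rate $\nu_r/\rho$. There are also two *front gates*, $G_{k_0}$ and $G_{k_1-1}$, with service rate $n^{10}\nu_1$, and a station $Q$ with service rate $n^{20}\nu_1$.

**The main stream (new).** This stream has rate $3(\nu_1+\dots+\nu_{R+1})$. It crosses a delay line of length $n_2=\lceil x_0+M+2\delta M\rceil$ and then visits the gates in increasing order. For $1\le r\le R$, three substreams of rate $\nu_r$ branch off after $G_{k_{r-1}}$. Each takes one residue class modulo 3, visits the stage-$r$ stores of that class in increasing order, and exits. The remaining flow exits after $G_K$.

**Two carrier streams (old).** Each has rate $\nu_1$ and crosses its own delay line of length $n_3=\lceil n_2+(\kappa_1+m)h\rceil$. It then visits $S_j,G_j,S_{j+2},G_{j+2},\dots$, starting from $j=k_1$ for one carrier and $j=k_1+1$ for the other. Between consecutive stages a customer exits with probability $1-g^2$. The rate in stage $r$ is therefore $\nu_r$.

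**The trigger stream (old).** This stream crosses a delay line of length $n_1=\lfloor x_0+M\rfloor$, visits $Q$, visits one of the two front gates, and exits. Its rate and split are chosen so that its load at the front gate $G_j$ is $(j+1.5)h/M\le\rho$.

**The starter.** There are $\lceil\delta n^{21}\nu_1\rceil$ parallel *starter lines*, each a tandem of $n$ unit-rate stations. Each line carries its own old stream of rate $\rho$, which exits at the end of the line. A new stream of rate $\delta n^{20}\nu_1$ is split evenly among the lines, then visits $Q$ and exits.

The loads outside the delay lines are as follows.

| Station | Old load | New load |
|---|---|---|
| Starter line | $\rho$ | $\le1/n$ |
| $Q$ | $\le n^{-10}$ | $\delta$ |
| Front gate | $\le\rho$ | $\le4n^{-10}$ |
| $S_j$ | $f_j$ | $f_j$ |
| $G_j$, $j\ge k_1$ | $\rho$ | $\le g^2$ |

All loads, including those in the delay lines, are at most $\rho$. Routing probabilities depend only on the station and the cohort, so Assumption 2 holds.

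All lines have length at most $2n$. Place $Q$ in layer $2n+1$, $S_j$ in layer $2n+j+1$ and $G_j$ in layer $2n+j+2$, and drop empty layers. This uses at most $L$ layers. Since $R=O(\log n)$, the capacity $\Lambda$ is polynomial in $n$.

### 3.2 Transient Analysis

The first proposition says that the price change closes the front gates. The second says that the later gates then close in time, one after another.

**Proposition 1.** *With probability $1-o(1)$, at each front gate $G_j$ all old customers arrive before all new ones, and the last old customer leaves at time $n_2+(j+1.5\pm0.01)h$.*

**Proposition 2.** *With probability $1-o(1)$, no new customer leaves $G_K$ before time $0.99\,nh$.*

Both propositions and Theorem 1 are proved in Appendix C.

## 4 Upper Bounds on the Mixing Time

**Theorem 2.** *Under Assumptions 1–3 and FCFS, $t_{\rm mix}(\varepsilon)\le CL(L+\ell)$.*

Hence, for fixed $\rho$ and $\varepsilon$ and any sufficiently large fixed $A$, the largest FCFS mixing time among networks with at most $L$ layers and $\Lambda\le L^A$ is $\Theta(L^2)$.

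**Theorem 3.** *Under Assumptions 1–3, suppose that one cohort, the same at every station, has preemptive priority over the other, with FCFS within each cohort. Then $t_{\rm mix}(\varepsilon)\le CL\ell$.*

Both proofs bound the time needed to clear a random finite set of *initial customers*. These customers use the routing matrix and service rates $\mu_i'$ of one of the two prices, and they are independent of the new arrivals. We call them *$B$-light* if, for every $i$, at most $c_i\mu_i'B$ of them have $i$ on their remaining route, counting the current station.

**Proposition 3.** *Let service be FCFS, or let new arrivals have preemptive priority. Suppose the initial customers are $C_0(L+\ell)$-light with probability at least $1-\varepsilon'$. There are $C_1=C_1(\rho,C_0)$ and a deterministic time $t^*\le C_1L(L+\ell)$ such that, with probability at least $1-\varepsilon'-\varepsilon$, all initial customers leave by $t^*$ and the customers present at $t^*$ are $C_1(L+\ell)$-light.*

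**Proposition 4.** *Let new arrivals have preemptive priority, or let there be no new arrivals. Suppose the initial customers are $C_0L\ell$-light with probability at least $1-\varepsilon'$. Then, with probability at least $1-\varepsilon'-\varepsilon$, they all leave by time $C_1L\ell$, where $C_1=C_1(\rho,C_0)$.*

The proofs are in Appendix D.

## 5 Conclusion

With polynomial capacity, the worst-case mixing time after one price change is quadratic in the depth under FCFS, however light the load. Strict priority between the cohorts makes it nearly linear. Our lower bound uses a polynomial range of service rates, and we leave open the worst case when all rates are comparable. Our upper bounds rely on Markovian routing and do not cover arbitrary product mixes.

## A Summary of Major Notation

| Symbol | Meaning |
|---|---|
| $L$, $\rho$ | number of layers, bound on utilization |
| $\Lambda$, $\ell$ | total service capacity, $\log(\Lambda/\varepsilon)$ |
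| $G_j$, $S_j$ | gate and store with index $j$ |
| $k_r$, $\nu_r$ | first index and flow rate of stage $r$ |
| $f_j$ | load of either cohort at $S_j$ |
| $h$ | approximate time between successive gate closures |
| $d_j$ | time at which the last old customer leaves $G_j$ |
| $\xi_i(z)$ | service requirement (work) of customer $z$ at station $i$ |

A customer's *birth time* is the time at which it enters the network.

## B Illustrative Example

This fluid calculation is for intuition and is not used in the proofs.

Suppose a new stream has been held at gates from time $0$ until time $99$, and is then released quickly into a store where its load is $0.01$. The store stays busy until the time $t$ with $t=99+0.01t$, that is, until $t=100$.

Now let an old pulse, with negligible work at the store, arrive during $[98+1.2,\,98+1.9]$. A customer arriving at time $a$ leaves at $99+0.01a$. The pulse therefore leaves during $[99.992,\,99.999]$, delayed and compressed a hundredfold. If it brings $1.5$ units of work to the next gate, that gate is closed until about time $101.5$.

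Stores with slightly larger loads empty at times $101,102,\dots$. Two alternating pulses can thus keep consecutive gates closed over overlapping intervals.

## C Technical Results in Section 3

Call $Q$, the gates and the stores *fast*. Their service rates are at least $n^{10}$. At a single-server FCFS station, a customer arriving at time $a$ leaves at

$$\max_{a'\le a}\{a'+\text{work arriving in }[a',a]\}.\tag{1}$$

**Labels.** Lemma 1 below assigns a *label* to each customer of the main, carrier and trigger streams. Each of these streams reaches each of its fast stations along a single path from its delay line, and hence in label order. New starter customers are labeled by birth time. We discard new customers with labels above $n^2$, which changes nothing at the fast stations before time $n^2$.

**The good event.** Put $\eta=n^{-3}$. We work on the following event.

- **(E1)** Lemma 1 holds for all four delay lines, and Lemma 2 holds for all starter lines.
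- **(E2)** Consider any fast station, any stream with load $f$ there, and any interval $[u,v]$ in the label range of that stream. The customers with labels in $[u,v]$ bring work $f(v-u)\pm\eta$ to the station.

The work in (E2) is compound Poisson. Its centered log moment generating function at $\pm n^4$ is at most $2n^8n^2/n^{10}=2$. Chernoff's bound on a grid of mesh $n^{-4}$ therefore gives (E2), with $\eta/2$ in place of $\eta$, with probability $1-o(1)$. The customers who start inside fast stations bring expected total work $O(n^{-8})$. We give them label $0$ and absorb them in the error. So the good event has probability $1-o(1)$.

**Free flow.** Suppose no new customer has yet reached the fast stations on the routes of a given old stream. Then each customer of that stream leaves its $q$-th fast station within $q\eta$ of leaving the delay line (or of time $0$, if it started beyond the line). This follows by induction on $q$ from (1) and (E2), because label differences are at most the corresponding differences of exit times from the line.

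**Proof of Proposition 1.**

By Lemma 2, no new customer reaches $Q$ before $x_0-n^{2/3}$. For $x_0+n^{2/3}\le a\le2n$, the new work that has reached $Q$ by time $a$ is $\delta(a-n)\pm o(n)$. The total old work at $Q$ is $o(1)$. By (1), a trigger customer arriving at such a time $a$ leaves $Q$ at

$$\max\{a,\ x_0+M+\delta(a-x_0)\}\pm o(n).$$

The last trigger customer arrives by $x_0+M+o(n)$. Hence the trigger customers arriving after $x_0+n^{2/3}$ have labels filling an interval of length $M\pm o(n)$, and they reach the front gates during

$$[\,x_0+M-o(n),\ x_0+M+\delta M+o(n)\,].\tag{2}$$

Trigger customers who reach $Q$ before $x_0-2n^{2/3}$ flow freely. The remaining ones have labels in an interval of length $o(n)$ and precede the customers in (2).

The main stream first arrives after $n_2-o(n)$, which is later than the end of (2). The customers in (2) bring work $(j+1.5)h\pm o(n)$ to the front gate $G_j$. So the last old customer leaves $G_j$ within $2\delta M+o(n)<0.01h$ of $n_2+(j+1.5)h$. Q.E.D.

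**Proof of Proposition 2.**

Move the time origin to $n_2$, and measure time, work and labels in units of $h$. Then (E2) remains true. A main customer with label $u$ reaches $G_{k_0}$ at time $u\pm\zeta$, where $\zeta=n^{2/3}/h=o(1)$.

Let $d_j$ be the time at which the last old customer leaves $G_j$. Define the random quantities

$$s_r=d_{k_{r-1}},\qquad \sigma_0=1,\qquad \sigma_r=s_r/\kappa_r,\qquad t_j=\sigma_rj\quad\text{for $j$ in stage $r$}.$$

For $r\ge1$ and $j$ in stage $r$, the definition of $f_j$ gives

$$s_r+f_jt_j=t_j.\tag{3}$$

**The pulses.** By Proposition 1, $s_1=\kappa_1\pm0.01$, and no main customer leaves $G_{k_0}$ before $s_1$. The total main work at that gate is at most $2\eta$. So all main customers with labels at most $s_1-1$ leave it during $[s_1,s_1+2\eta]$.

Classify the customers of each carrier by the time at which they reach its first store.

- Those arriving before $s_1-3n\eta$ flow freely and have left the network by $s_1$.
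- Those arriving in $[s_1-3n\eta,\ s_1+2\eta]$ are *strays*. They bring work at most $4n\eta$ to any station.
- The rest form the *pulse*. Their labels fill an interval of length $m\pm0.02$.

A pulse brings work $1.5\pm0.006$ to each of its gates. Together with the strays, it brings work at most $\omega:=3g(m+1)\le0.005$ to each of its stores. At stations with index $j\ge k_1$ we apply (1) from time $s_1$ on, treating any strays then present as arriving at $s_1$.

**The induction.** Let $e_j=\zeta+5nj\eta$, which is $o(1)$ uniformly for $j\le K$. We prove the following for $j$ in stage $r$.

- **(I1)** The pulse leaves $S_j$ at times $t_j\pm0.01$.
- **(I2)** A main customer with label $u$ who visits $S_j$ leaves it by $\max\{u,\ s_r+f_ju+\omega\mathbf 1_{\{u>s_r/2\}}\}+e_j$.
- **(I3)** At $G_j$ all old customers arrive before all new ones, and $d_j=t_j+1.5\pm0.02$.
- **(I4)** A main customer with label $u$ who visits $G_j$ leaves it by $\max\{u,\ d_j+g^2u\}+e_j$.

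For the front gates only (I3) and (I4) apply. Proposition 1 gives (I3), and (I4) follows from the calculation (7) below. Now fix $j\ge k_1$ in stage $r$, and assume the claims for all smaller indices.

**Timing across stages.** For $q<r$, (I3) at $G_{k_q}$ gives

$$\sigma_{q+1}-\sigma_q=\frac{1.5(1-\sigma_q)\pm0.02}{k_q+1.5}.$$

If $|\sigma_q-1|\le0.01$, the absolute value of this is at most $0.035/k_q$. Since $\sum_q1/k_q\le2\sqrt g$, induction gives $|\sigma_q-1|\le0.01$ for all $q\le r$.

Consecutive values of $t_j$ differ by $\sigma_q$ within stage $q$, and by $\sigma_q+(\sigma_{q+1}-\sigma_q)k_{q+1}$ across its upper boundary. Hence

$$0.9\le t_{j'}-t_{j'-1}\le1.1\qquad(k_1\le j'\le j).\tag{4}$$

**Arrivals at the store.** Write $s=s_r$, $f=f_j$ and $e=e_{j-1}$. Put $f^-=f_{j-3}$ if $j-3\ge k_r$, and $f^-=g^2$ otherwise. Then

$$(f-f^-)\,t_j\ge2.9.\tag{5}$$

Indeed, in the first case the left side equals $3\sigma_r\kappa_r/(j-3)\ge2.97(1-3g)$. In the second case it is at least $0.99\,gk_0/4$, which is large for small $g$.

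Main customers come to $S_j$ from $S_{j-3}$ or from $G_{k_{r-1}}$. By induction, a customer with label $u$ arrives no earlier than $\max\{s,u-\zeta\}$, and no later than

$$\max\{u,\ s+f^-u+\omega\mathbf 1_{\{u>s/2\}}\}+e\ \le\ \max\{u,\ s+fu\}+e.\tag{6}$$

The inequality holds because (3) and (5) give $(f-f^-)s/2\ge1>\omega$. Thus delays caused by the pulses do not accumulate from store to store.

We next choose a label $u_*$ such that all main customers with labels at most $u_*$ precede the pulse.

- Suppose $j\ge k_1+2$. The pulse arrives during $[t_{j-2}-0.01,\ d_{j-2}]$, which lies in $[t_j-2.3,\ t_j]$ by (4). Take $u_*=t_j-3$. By (3), (5) and the left side of (6), labels at most $u_*$ arrive by $t_j-2.9+\omega+e<t_j-2.3$.
- Suppose $j\in\{k_1,k_1+1\}$. The pulse arrives during $(s+2\eta,\ s+m+1]$. This interval ends before $t_j$, since $t_j-s=ft_j\ge0.49\,g^{-1/2}$. Take $u_*=s-1$. These labels arrive by $s+2\eta$.

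In both cases the pulse arrives by $t_j$, and $u_*\ge s/2$. Moreover $f(t_j-u_*)\le0.005$. In the first case this quantity is at most $9g$, and in the second it equals $f(ft_j+1)=O(\sqrt g)$.

**Departures from the store.** No main work is done at $S_j$ before $s$. So every pulse customer leaves after

$$s+fu_*-\eta=t_j-f(t_j-u_*)-\eta\ge t_j-0.01 .$$

For the upper bounds, fix $a'$ in (1). Let $v\ge0$ be minimal with $\max\{v,s+fv\}\ge a'-e$. By (6), main customers arriving at or after $a'$ have labels at least $v$.

*Case 1: $a'-e\le t_j$.* Then $v\le t_j$ and $a'\le s+fv+e$. For a main customer with label $u$, the expression in (1) is at most

$$s+fv+e+f(u-v)+\eta+4n\eta+\omega\mathbf 1_{\{u>s/2\}}\ \le\ s+fu+\omega\mathbf 1_{\{u>s/2\}}+e_j .$$

A pulse customer arrives by $t_j$, so the main customers ahead of it have labels at most $t_j+\zeta$. For such a customer the expression is at most

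$$s+fv+e+f(t_j+\zeta-v)+\eta+\omega=t_j+\omega+o(1).$$

*Case 2: $a'-e>t_j$.* No pulse customer arrives after $a'$, and $v=a'-e$. For a main customer with label $u$, the expression is at most $v+e+f(u-v)+5n\eta\le u+e_j$.

This proves (I1) and (I2).

**The gate.** The pulse reaches $G_j$ at times $t_j\pm0.01$, after all other old customers who visit $G_j$. The first main customer arrives after $d_{j-1}\ge t_{j-1}+1.48>t_j+0.01$. Adding the work of the pulse and the strays gives (I3). In particular, $d_j>d_{j-1}$.

The main load at $G_j$ is at most $g^2$. By (1), a main customer with label $u$ leaves by

$$\max\Big\{d_j+g^2u,\ \max_{v\le u}\big[\max\{v,\ d_{j-1}+g^2v\}+e+g^2(u-v)\big]\Big\}+\eta.\tag{7}$$

This gives (I4). For the front gates the same calculation applies, using the arrival bound $v+\zeta$ at $G_{k_0}$, and (I4) for $G_{k_0}$ at $G_{k_1-1}$.

The induction is complete. By (I3), no new customer leaves $G_K$ before $d_K\ge0.99n$. Returning to the original time scale proves the proposition. Q.E.D.

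**Proof of Theorem 1.**

In the original units, consider the main customers who have label at most $1$ and whose route contains $G_K$. Their number is Poisson with mean $3n^{10}$. On the good event they reach the gates by time $3n\le L$, and by Proposition 2 they stay in the gates until time $0.99\,nh$.

So, with probability $1-o(1)$, the gates hold at least $n^2$ customers throughout $[L,\,0.99\,nh]$. Under $\pi_{x^{\rm n}}$ the mean number of customers in the gates is at most $n$, so this event has probability at most $1/n$. Since $nh$ is of order $L^2$, the theorem follows. Q.E.D.

**Lemma 1 (Delay lines).** *Consider one of the four delay lines, with length $n'$ and stream rate $\nu$. Let $\Gamma$ be a sum of $n'$ independent unit exponentials. Give a customer who exits at time $t$ the label*

$$u(t)=\mathbb E\min\{t,\Gamma\}\quad\text{(old stream)},\qquad u(t)=\mathbb E(t-\Gamma)^+\quad\text{(new stream)}.$$

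*The function $u$ is increasing and 1-Lipschitz, and it is within $\sqrt{n'}$ of $\min\{t,n'\}$ or $(t-n')^+$, respectively. Under a coupling that succeeds with probability $1-o(1)$, the labels form a rate-$\nu$ Poisson process on $[0,n')$ or $[0,n^2]$, respectively. With probability $1-o(1)$, no old customer exits after $n'+n^{0.6}$, and no new customer exits before $n'-n^{0.6}$.*

**Proof of Lemma 1.** The properties of $u$ follow from its definition and $\mathbb E|\Gamma-n'|\le\sqrt{n'}$.

Among the customers present at time $0$ or born by $2n^2$, two share a tandem with probability $O(1/n)$. The stationary law of an $M/M/1$ queue with small load $q$ is within $O(q^2)$ of $\mathrm{Poisson}(q)$ in total variation, and these errors sum to $o(1)$ over the delay line. So the line can be coupled to an infinite-server tandem.

The exits from that tandem form a Poisson process with intensity $\nu\,\mathbb P(\Gamma>t)$ for an old stream and $\nu\,\mathbb P(\Gamma\le t)$ for a new one. In both cases the intensity is $\nu u'(t)$. The last assertion follows from Chernoff's bound for $\Gamma$, since $\nu$ is polynomial in $n$. Q.E.D.

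**Lemma 2 (Starter lines).** *With probability $1-o(1)$, in every starter line, every new customer born at a time $b\le3n$ exits at time $\max\{x_0,b+n\}\pm n^{2/3}$.*

**Proof of Lemma 2.** We use Reich's theorem (Kelly 1979, Chapter 2). It states that, in a stationary FCFS tandem of unit-rate $M/M/1$ queues with load $\rho$, a typical customer's successive sojourn times are independent exponentials of rate $1-\rho$.

Fix a line, and let $Z_i$ be the time at which its last old customer leaves station $i$. Later arrivals do not affect $Z_i$. The following hold except with superpolynomially small probability.

- The last old customer was born in $[-\sqrt n,0]$, and $Z_i=i/(1-\rho)\pm2n^{0.6}$ for all $i$. This uses Reich's theorem and a first-moment bound over the customers born in that interval.
- At most $n^{0.01}$ new customers are born in the line by time $3n$.
- For each of them, the total service time over any run of consecutive stations is within $n^{0.6}$ of the length of the run.

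The lower bound follows, since a new customer leaves after $Z_n$ and after completing its own services.

For the upper bound, the departure times of the successive new customers satisfy

$$D(q,i)=\max\{D(q-1,i),\,D(q,i-1)\}+\xi_i(q),$$

where $D(0,i)=Z_i$ and $D(q,0)$ is the birth time. Unrolling this recursion gives a maximum over paths made of at most $n^{0.01}$ runs. So the exit time is at most

$$\max\{b+n,\ \max_i(Z_i+n-i)\}+O(n^{0.61})\le\max\{b+n,\,x_0\}+n^{2/3}.$$

A union bound over the polynomially many lines completes the proof. Q.E.D.

## D Technical Results in Section 4

Put $\gamma=\rho^{1/3}$, so that $\rho<\gamma^2<\gamma<1$. Unless stated otherwise, $\lambda_i$ and $\mu_i$ refer to the new price. Auxiliary symbols are independent of those in Appendix C. Lemmas 3 and 4 are at the end of this appendix.

**Proof of Proposition 3.**

**Reordering the new customers.** Describe each queue by its list of positions, each marked either "new" or with the identity of an initial customer. The service rule decides which positions are in service. Let the earliest-born new customers at the station occupy the "new" positions in service, with preemption and resumption.

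Since service is exponential and routing is Markovian, this reordering does not change the law of the lists. It ensures that, whenever a new customer waits, every server at its station is working on an initial customer or on an earlier-born new customer.

**A bound on ordinary fluctuations.** Let $b_z$ be the birth time of a new customer $z$. Let $W_i[u,v]$ be the total work at $i$ of the new customers born in $[u,v]$, divided by $c_i$.

Fix a small $\theta=\theta(\rho)>0$. For $i$ on the route of $z$, define $H_i(z)$ layer by layer through

$$e^{\theta H_i(z)}=\sum_{z'}w(z')\exp\Big\{\theta\Big[H_i^-(z')+\frac{\xi_i(z')}{1-\gamma}+\frac{1+W_i[b_{z'},b_z]}{\gamma}-\gamma(b_z-b_{z'})\Big]\Big\}.\tag{8}$$

The sum runs over new customers $z'$ who visit $i$ and have $b_{z'}\le b_z$. The weights are $w(z)=1$, and $w(z')=\xi_i(z')/c_i$ otherwise. The value $H_i^-(z')$ is $H$ at the previous station of $z'$, or $0$ if there is none. Note that $H_i(z)\ge H_i^-(z)\ge0$.

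We claim that, for $i$ in layer $l$ and a customer $z$ with any given birth time and route,

$$\mathbb E\,e^{\theta H_i(z)}\le C^{\,l}.\tag{9}$$

Let $E_{l-1}\ge1$ be a uniform bound for the lower layers. The variable $H_i^-(z')$ depends only on customers born by $b_{z'}$, and on no service requirement at $i$. So the term $z'=z$ has mean at most $CE_{l-1}$.

For the other terms we use the Mecke formula. The variable $H_i^-(z')$, the requirements $\xi_i(z')$ and $\xi_i(z)$, and the normalized work $W$ born strictly between $z'$ and $z$ are independent. If the birth times differ by $y$, then

$$\mathbb E\,e^{\theta W/\gamma}=\exp\Big(\frac{\theta\lambda_iy}{c_i\mu_i\gamma-\theta}\Big)\le\exp\Big(\frac{\theta\rho y}{\gamma-\theta}\Big).$$

Also $\mathbb E[(\xi_i/c_i)e^{C\theta\xi_i}]\le C/(c_i\mu_i)$ for small $\theta$. These terms therefore contribute at most

$$CE_{l-1}\frac{\lambda_i}{c_i\mu_i}\int_0^\infty\exp\Big\{-\theta y\Big(\gamma-\frac{\rho}{\gamma-\theta}\Big)\Big\}\,dy .$$

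The integral is finite for small $\theta$, because $\rho<\gamma^2$. This proves (9).

**The good event.** Let $B=C_2(L+\ell)$, $\tau=C_3B$ and $t^*=(L+2)\tau$. Here $C_3$ depends only on $\rho$ and satisfies

$$(1-\gamma)C_3>3/\gamma+1+1/(1-\gamma).\tag{10}$$

Consider the following conditions on the initial customers and the new customers born by $t^*$.

1. The initial customers bring work at most $c_iB$ to each station $i$.
2. Every single service requirement, and every $H_i(z)$, is at most $B$.
3. $W_i[u,v]\le\gamma^2(v-u)+B$ for all $i$ and all $0\le u\le v\le t^*$.
4. For each $i$, at most $2c_i\mu_iB$ customers born in $[t^*-B,t^*]$ have $i$ on their route.

Use lightness, (9) and Chernoff bounds, rounding interval endpoints to integers in condition 3. For large $C_2$, the failure probability is at most $\varepsilon'+\Lambda\,(t^*)^2\,C^Le^{-B/C}$. Since $t^*\le CB^2$, this is at most $\varepsilon'+\varepsilon$ when $C_2=C_2(\rho,C_0)$ is large enough.

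**The induction.** Put

$$F_l(b)=\max\{b,\ \gamma b+(1-\gamma)l\tau+B/\gamma\}.$$

On the good event we prove, for each station $i$ in layer $l$:

- **(a)** every initial customer who visits $i$ leaves it by time $l\tau$;
- **(b)** every new customer $z$ born by $t^*$ who visits $i$ leaves it by time $F_l(b_z)+H_i(z)$.

Assume both claims for the lower layers. Then initial customers reach $i$ by $(l-1)\tau$, and a new customer $z$ reaches $i$ by $F_{l-1}(b_z)+H_i^-(z)$.

**Initial customers.** Suppose an initial customer is still at $i$ at time $D=l\tau$. Apply Lemma 4, with $\Sigma$ the set of times at which all servers of $i$ are busy. The resulting time $s$ satisfies

$$s':=s-B-B/(1-\gamma)\le(l-1)\tau .$$

Every new customer present during $[s,D]$ has a birth time $b$ with $F_{l-1}(b)\ge s'$. Whichever term attains the maximum in $F_{l-1}$, it follows that

$$\gamma b\ge s'-(1-\gamma)(l-1)\tau-B/\gamma .$$

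Take $b$ to be the earliest such birth time, or $b=D$ if there is none. Counting the work done in $[s,D]$ gives

$$\gamma(D-s)\le2B+\gamma^2(D-b).$$

Combining the last two displays yields $(1-\gamma)\tau\le3B/\gamma+B+B/(1-\gamma)$. This contradicts (10) and proves (a).

**New customers.** Let $z$ leave $i$ at time $D$. Apply Lemma 4, with $\Sigma$ the set of times at which all servers of $i$ work on initial customers or on new customers born by $b_z$.

List the new customers born by $b_z$ who are present during $[s,D]$, in order of birth. The list ends with $z$. Call such a customer a *witness* if those before it in the list bring total work less than $c_i$. Either $z$ is a witness, or the witnesses together bring work at least $c_i$. In both cases their weights in (8) sum to at least $1$.

Let $z'$ be a witness, born at $b'$, and put $V=H_i^-(z')+\xi_i(z')/(1-\gamma)$. Lemma 4 and (a) give

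$$s\le F_{l-1}(b')+V,\qquad \gamma(D-s)\le B\,\mathbf 1_{\{s\le l\tau\}}+1+W_i[b',b_z].$$

If $s\le l\tau$, then, using $(1-\gamma)\tau\ge B/\gamma$,

$$s-V\le\min\{F_{l-1}(b'),\,l\tau\}\le\gamma b'+(1-\gamma)l\tau .$$

So in all cases $s+(B/\gamma)\mathbf 1_{\{s\le l\tau\}}\le F_l(b')+V$. Since $F_l$ has slope at least $\gamma$,

$$D-F_l(b_z)\le V+\frac{1+W_i[b',b_z]}{\gamma}-\gamma(b_z-b').$$

Exponentiate and sum over the witnesses with their weights. By (8), $D-F_l(b_z)\le H_i(z)$, which is (b).

**The state at $t^*$.** By (a), all initial customers have left. We have $F_L(b)=b$ for $b\ge(L+1)\tau$, and $t^*-B\ge(L+1)\tau$. So (b) shows that all customers born before $t^*-B$ have left too. By condition 4, those who remain are $2B$-light. Q.E.D.

**Proof of Theorem 2.**

Let $Y^0(t)$ be the new-price network started empty. Take any network that holds only new-price customers. We may give preemptive priority to those born after time $0$ without changing the law of the counts. These customers then evolve as $Y^0$. Hence

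$$\|\mathrm{Law}(\text{counts at }t)-\mathrm{Law}(Y^0(t))\|_{\rm TV}\le\mathbb P(\text{some low-priority customer remains at }t).\tag{11}$$

Apply (11) to the stationary new-price network. By Lemma 3 and Proposition 3, the law of $Y^0(t)$ is within $2\varepsilon$ of $\pi_{x^{\rm n}}$ for all $t\ge CL(L+\ell)$.

Now apply Lemma 3 and Proposition 3 to the actual network. Except with probability $2\varepsilon$, at time $t^*$ it holds no old customer and its customers are $C(L+\ell)$-light.

Delete any remaining old customers at $t^*$. This changes the law of the later process by at most $2\varepsilon$. Given the counts at $t^*$, the remaining routes are Markovian and the remaining requirements are exponential. So we may restart at $t^*$ and apply (11) and Proposition 3 again, with $\varepsilon'=2\varepsilon$.

Altogether, $d(t^*+t)\le7\varepsilon$ for all $t\ge CL(L+\ell)$. Replacing $\varepsilon$ by $\varepsilon/7$ proves the theorem. Q.E.D.

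**Proof of Proposition 4.**

Put $\delta=(\gamma-\gamma^2)/2$, $B=C_0L\ell$, $\sigma=C_2\ell$, $\tau=C_3\sigma$ and $t^*=B/\delta+L\tau$. Here $C_3>1/(1-\gamma)+1/\delta$ depends only on $\rho$, and $C_2=C_2(\rho,C_0)$ is large.

**Capacity used by new arrivals.** We show that, with probability at least $1-\varepsilon/2$, for all $i$ and $0\le s\le t\le t^*$,

$$\text{work done on new customers at $i$ during }[s,t]\ \le\ c_i\big(\gamma^2(t-s)+\sigma\big).\tag{12}$$

The new customers evolve as $Y^0$. The priority construction behind (11) places $Y^0$ below a stationary network at all times. So it suffices to prove (12) for the stationary network.

Fix integers $s<t$ and a station $i$ in layer $l$. Consider the block of layers with indices in $(l-k,l]$, where $k=\lceil\beta(t-s)\rceil$ and $\beta>0$ is small. Any customer served at $i$ during $[s,t]$ was in the block at time $s$, or entered it during $(s,t]$.

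For the first group, apply Lemma 3 with $q=\theta/(c_i\mu_i-\theta)$ and $\theta$ small. Their work at $i$ is at most $c_i(Ck+y/\theta)$, except with probability $e^{-y}$.

For the second group, the layers below the block form a Jackson network of their own. The exit streams of a stationary Jackson network are independent Poisson processes (Kelly 1979, Chapter 2). Including external arrivals, the customers who enter the block and are bound for $i$ thus form a Poisson process of rate $\lambda_i$. Their work is at most $c_i\big(\rho(t-s)/(1-\theta)+y/\theta\big)$, except with probability $e^{-y}$.

Choose $\beta$ and $\theta$ so that $C\beta+\rho/(1-\theta)\le\gamma^2$, and take $y=\theta\sigma/4$. A union bound over stations and integer times gives (12), because $\log t^*\le2\ell+O(\log(C_0+C_2))$.

**Ordering the initial customers.** Give the initial customers independent uniform marks $b_z\in[0,B/\delta]$, and let smaller marks have preemptive priority among them. As before, this does not change the law of the counts.

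Condition on light routes. Let $W$ be the work at $i$ of the customers with marks in $[u,v]$, divided by $c_i$. Then $\mathbb E\,e^{W/2}\le e^{\delta(v-u)}$. Hence, except with conditional probability $\varepsilon/2$, every single requirement of an initial customer is at most $\sigma$, and

$$W\le2\delta(v-u)+\sigma\quad\text{for all stations and all }u\le v.\tag{13}$$

**The induction.** We claim that an initial customer $z$ leaves any layer-$l$ station on its route by time $b_z+l\tau$. Assume this for the lower layers, and suppose $z$ is still at such a station $i$ at time $D=b_z+l\tau$.

Apply Lemma 4, with $\Sigma$ the set of times at which all servers of $i$ work on new customers or on initial customers with marks at most $b_z$. Let $b'\le b_z$ be the smallest mark present at $i$ during $[s,D]$. Then

$$s\le b'+(l-1)\tau+\sigma/(1-\gamma).$$

By (12) and (13),

$$\gamma(D-s)\le\gamma^2(D-s)+2\delta(b_z-b')+2\sigma .$$

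So $D-s\le b_z-b'+\sigma/\delta$. This gives $\tau\le\sigma/(1-\gamma)+\sigma/\delta$, a contradiction. All initial customers therefore leave by $t^*\le C_1L\ell$. Q.E.D.

**Proof of Theorem 3.**

By Lemma 3, Proposition 4 and (11), the law of $Y^0(t)$ is within $2\varepsilon$ of $\pi_{x^{\rm n}}$ for all $t\ge CL\ell$.

If new customers have priority, they evolve as $Y^0$. By Lemma 3 and Proposition 4, the old customers have left by time $CL\ell$, except with probability $2\varepsilon$.

If old customers have priority, they move as if there were no new arrivals. By the same two results they have left by a time $t_1=CL\ell$, except with probability $2\varepsilon$. The number of new customers born by $t_1$ with $i$ on their route is $\mathrm{Poisson}(\lambda_it_1)$. For large $C$, the new customers present at $t_1$ are therefore $2t_1$-light, except with probability $\varepsilon$. Restart at $t_1$ as in the proof of Theorem 2, using Proposition 4 in place of Proposition 3.

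In either case $d(t)\le7\varepsilon$ for all $t\ge CL\ell$. Rescaling $\varepsilon$ completes the proof. Q.E.D.

**Lemma 3 (Steady states are light).** *Consider the steady state of either price, with rates $\lambda_j,\mu_j$. Fix a station $i$ and a set of at most $k$ layers. Let $N$ count the customers in those layers whose remaining route contains $i$. Then*

$$\mathbb E(1+q)^N\le\exp(Cqk\lambda_i)\qquad\text{for }0\le q\le q_0:=(1-\rho)/2 .$$

*In particular, the customers present are $C(L+\ell)$-light with probability at least $1-\varepsilon$.*

**Proof of Lemma 3.** Let $p_j$ be the probability that a customer at $j$ has $i$ on its remaining route. The product form gives

$$\mathbb E(1+q)^N=\prod_j\mathbb E(1+qp_j)^{Y_j},$$

where $j$ runs over the stations in the chosen layers.

The derivative of $\log\mathbb E\,y^{Y_j}$ in $y$ is $m_j(y)/y$, where $m_j(y)$ is the mean population of the $M/M/c_j$ queue with arrival rate $y\lambda_j$. For $1\le y\le1+q_0$, that queue has utilization $\rho'\le(1+\rho)/2$, and also $\rho'\le y\lambda_j/\mu_j$. Therefore

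$$m_j(y)\le y\lambda_j/\mu_j+\rho'/(1-\rho')\le Cy\lambda_j .$$

So $\log\mathbb E(1+q)^N\le Cq\sum_j\lambda_jp_j$. A route meets each layer at most once, so each layer contributes at most $\lambda_i$ to the last sum. This proves the first claim.

For the second, take $k=L$ and $q=q_0/(c_i\mu_i)$, and use Markov's inequality and a union bound over the at most $\Lambda$ stations. Q.E.D.

**Lemma 4 (Busy window).** *Fix a station, a time $D\ge0$ and a measurable set $\Sigma$ of times. There is $s\in[0,D]$ with*

$$|\Sigma\cap[s,D]|\ge\gamma(D-s)$$

*and the following property. Consider a customer with arrival time $A\ge0$ and requirement $\xi$ who is present at some point of $[s,D]$, and who is in service whenever it is present at a time outside $\Sigma$. Then $s\le A+\xi/(1-\gamma)$.*

**Proof of Lemma 4.** Choose $s\in[0,D]$ to maximize $|\Sigma\cap[s,D]|-\gamma(D-s)$. The maximum is nonnegative, since $s=D$ gives zero. If $A<s$, maximality gives $|\Sigma\cap[A,s]|\le\gamma(s-A)$. The customer is in service during the rest of $[A,s]$, so $\xi\ge(1-\gamma)(s-A)$. Q.E.D.
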